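# One transfer function identifies a generic two-terminal network of nonuniform strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite network of strings, each with its own unknown spatially-varying $C^2$ impedance. The displacement is prescribed at one vertex and measured at a second vertex, which carries a damper. We assume that the graph is simple, that its other vertices have degree at least three, and that every string lies on a simple path from the actuator to the sensor. Any number of cycles is allowed. We impose three generic conditions: rationally independent travel times, algebraically independent end values of the impedances, and a non-resonance condition. We prove that the scalar transfer function then determines the graph, the travel times and every impedance profile, among all such networks satisfying the first two conditions. If the graph, the travel times and the end values are known, the profiles are unique among all positive $C^2$ profiles. The profiles need not be close to constants.

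**Keywords:** Identifiability, irrational transfer function, inverse problem, network of strings, spatially-varying coefficient.

## 1. Introduction

Many distributed plants are operated with one actuator and one sensor, so it is important to know how much of a plant these two signals reveal. Chattopadhyay, Sukumar and Natarajan [5] gave an adaptive scheme for estimating the series coefficients of an irrational single-input single-output transfer function. Their most demanding example is a string driven at one end and damped and observed at the other, for which they reconstruct a linearly-varying rigidity. They leave more complex spatial variation open and suggest adding outputs. For a single string, classical inverse spectral theory [8] shows that one output suffices in principle. We ask whether it still suffices when the plant contains arbitrarily many unknown functions, interconnected in an unknown way.

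For networks, the known uniqueness theorems use data that grow with the network. On a tree, the coefficients are recovered from measurements at all, or all but one, of the boundary vertices [1, 2, 4, 14]; see [3] for pipe networks. These results need no genericity. When there are cycles, one adds spectral data associated with the cycles [15] or varies magnetic fluxes through them [10]. A different line of work shows that one spectrum determines a graph with rationally independent lengths [9, 11], but it recovers only the graph and the lengths. We know of no earlier theorem that recovers unknown functions on all edges of arbitrarily large networks with cycles from one transfer function.

Theorem 3.8 gives such a result in the configuration of [5]. It applies to simple graphs whose junctions have degree at least three and in which every edge lies on a simple path from the actuator to the sensor. Under the generic Assumption 3.1, the transfer function determines the entire network.

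The main difficulty is that echoes from different strings overlap beyond the first junction, so the strings cannot be recovered one after another. We instead normalize the difference between two networks with the same transfer function and let the frequency tend to infinity. The limit solves the linearized problem for a model with finitely many parameters. A counting argument converts this limit into a polynomial solution, which we rule out by induction on the cycles. The limit is in the spirit of the method of limit operators [13], and the counting argument adapts the boundary-layer estimate used for amenable groups [7].

Section 2 formulates the problem, and Section 3 proves the main theorem. Section 4 shows that its assumption is generic. Section 5 gives examples and counterexamples, and Section 6 concludes. The induction is carried out in Appendix A.

*Notations:* Let $\ell\in(0,\infty)^N$ have rationally independent entries. The *degree* of a monomial $z^n$, $n\in\mathbb Z^N$, is $\ell\cdot n$, so distinct monomials have distinct degrees. The largest and smallest degrees in a Laurent polynomial are denoted by $\deg^+$ and $\deg^-$. They are additive under multiplication and hence extend to rational functions. Given $\varepsilon>0$, we call $h$ *thin* if $h=0$, or if $\deg^+h\le\varepsilon$ and $\deg^-h\ge-\varepsilon$. Zeros and poles of functions of $z$ are taken in $(\mathbb C\setminus\{0\})^N$.

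## 2. Problem Statement

Let $\Gamma$ be a finite connected graph with $N$ edges and without loops or multiple edges. Two distinct vertices $v_0,v_1$ are called *terminals*, and the others *junctions*. Throughout we assume:

1. Every edge lies on a simple path from $v_0$ to $v_1$.
2. Every junction has degree at least three.

Identify each edge $e$ with $[0,\ell_e]$, so that the edges at $v_0$ start there. Let $a_e\in C^2[0,\ell_e]$ be positive. The displacement $w$ is continuous on $\Gamma$ and satisfies
$$a_e w_{tt}=(a_e w_\xi)_\xi \quad\text{on each edge } e. \tag{2.1}$$
Let $F_v$ be the sum, over the edges at $v$, of $a_e$ times the derivative of $w$ in the direction of $v$. The vertex conditions and the output are
$$F_v=0\ \text{ at junctions},\qquad F_{v_1}=-w_t(v_1,t),\qquad w(v_0,t)=u(t),\qquad y(t)=w(v_1,t). \tag{2.2}$$
We call this system a *network* and denote it by $\Sigma$. A string with density $\rho$ and rigidity $EI$ takes the form (2.1) in the travel-time coordinate, with impedance $a=\sqrt{\rho EI}$. A common scaling of the impedances makes the damping constant equal to one. The case $N=1$ contains [5, Example 5.3].

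For zero initial state, let $\hat w$ be the Laplace transform of $w$ and put $j=a_e\hat w_\xi/s$. The column $(\hat w,j)^\top$ at $\ell_e$ is obtained from its value at $0$ by the entire matrix $M_e(s)$, where
$$M_e=\begin{bmatrix}C_e&S_e\\P_e&C'_e\end{bmatrix},\qquad \det M_e=1,\qquad K_e=\frac1{S_e}\begin{bmatrix}C_e&-1\\-1&C'_e\end{bmatrix}. \tag{2.3}$$
The prime in $C'_e$ is only a label. The matrix $K_e$ maps $(\hat w(0),\hat w(\ell_e))$ to $(-j(0),j(\ell_e))$ and is odd in $s$. Add the $K_e$ to form a symmetric matrix $K$ indexed by the vertices. Eliminating the junctions gives its $2\times2$ Schur complement $\Lambda$. The transfer function of $\Sigma$ is
$$\mathbf G=-\frac{\Lambda_{10}}{\Lambda_{11}+1}. \tag{2.4}$$
As in [5], it is a ratio of entire functions of exponential type. The odd and even parts of $1/\mathbf G$ are $-1/\Lambda_{10}$ and $-\Lambda_{11}/\Lambda_{10}$. Hence $\mathbf G$ determines $\Lambda_{10}$ and $\Lambda_{11}$.

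We use two standard facts. First, the diagonal entries of $K_e$ have positive real part for $\operatorname{Re}s>0$, by the energy identity. Since they are odd, their poles are simple with positive residues. Thus $S_e$ has simple zeros, $K_{vv}$ has simple zeros and poles, and the poles of $K_{vv}$ are exactly the zeros of the $S_e$ with $e$ at $v$.

Second, let $\gamma_{v,e}$ be the value of $\sqrt{a_e}$ at the end $v$. We call these $2N$ numbers the *weights*. If $e$ has weights $\alpha$ at $0$ and $\beta$ at $\ell_e$, the Liouville transformation gives
$$M_e(s)=M_e^0(e^{s\ell_e})+O\!\left(\frac{e^{\ell_e|\operatorname{Re}s|}}{1+|s|}\right),\qquad
M_e^0(e^\theta)=\begin{bmatrix}\frac\alpha\beta\cosh\theta&\frac1{\alpha\beta}\sinh\theta\\ \alpha\beta\sinh\theta&\frac\beta\alpha\cosh\theta\end{bmatrix}. \tag{2.5}$$
We regard $M_e^0$ as a Laurent polynomial in a variable $z_e=e^\theta$. A superscript $0$ denotes a quantity computed from $M^0=(M_e^0)$. In particular, $K_e^0$ has diagonal entries $\alpha^2\coth\theta$ and $\beta^2\coth\theta$, and off-diagonal entry $-\alpha\beta/\sinh\theta$.

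**Problem 2.1.** *Decide whether $\mathbf G$ determines $\Gamma$, the travel times $\ell_e$ and the functions $a_e$.*

Some genericity is necessary; see Example 5.3.

## 3. Identifiability

**Assumption 3.1.**

- **(A1)** *The travel times are linearly independent over $\mathbb Q$.*
- **(A2)** *The $2N$ end values of the $a_e$, or equivalently the weights, are algebraically independent over $\mathbb Q$.*
- **(A3)** *If $s\neq0$ and $S_e(s)=0$, then $s$ is not a zero of any other $S_f$, nor of $K_{vv}$ for any junction $v$.*

The nonzero roots of $S_e$ correspond to the natural frequencies of string $e$ with fixed ends. We first recover the finite-dimensional part of the network. As in [9, 11], rational independence is used to separate the edges.

**Proposition 3.2.** *Let $\Sigma$ and $\tilde\Sigma$ satisfy (A1) and (A2) and have the same transfer function. Then there is an isomorphism of their graphs that fixes the terminals and preserves the travel times. Moreover, $\gamma_{v,e}=d_v\tilde\gamma_{v,e}$ for positive constants $d_v$ that equal one at the terminals.*

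*Proof.* Almost periodic functions whose difference tends to zero coincide. Applying this on a vertical line far to the right, (2.5) gives $\Lambda^0_{1i}(e^{s\ell})=\tilde\Lambda^0_{1i}(e^{s\tilde\ell})$ for $i=0,1$.

To *cut* $e$ means to put $z_e=\infty$ or $z_e=0$, so that $K_e^0=\pm\operatorname{diag}(\alpha^2,\beta^2)$. When all edges are cut, $K^0$ is diagonal with entries $\sum_e\pm\gamma_{v,e}^2\neq0$. Therefore any set of edges can be cut in $\Lambda^0$.

A *route* is a simple path from $v_1$ that does not meet $v_0$ before its last vertex. Cut all edges off a route with last edge $f$. Then $\Lambda_{11}^0$ is a composition of translations and the Möbius maps $Z\mapsto(P+CZ)/(C'+SZ)$ of its edges. The last map is applied to the load $Z=\sum_{e\neq f}\pm\gamma_{v,e}^2$ at the final vertex $v$, or to $Z=\infty$ if $v=v_0$. Since $Z\neq\pm\gamma_{v,f}^2$, the result is a nonconstant function of $z_f^2$. Every edge ends some route, so $\Lambda_{11}^0$ has degree at least two as a rational function of each variable.

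Let $D$ be $\prod_eS_e^0$ times the determinant of the junction block of $K^0$. Since $\det K_e=P_e/S_e$, both $D$ and $D\Lambda_{11}^0$ are linear in each $M_e^0$. Their exponents therefore lie in $[-1,1]^N$, and by the preceding paragraph they are coprime. Cutting all edges shows that every corner of this cube occurs in $D$.

The exponential sums with exponents in the group generated by all $\ell_e$ and $\tilde\ell_e$ form a Laurent polynomial ring. It is a free module over each of the two original rings, so coprime elements remain coprime in it. Hence $D$ and $\tilde D$ differ by a unit, and their Newton polytopes are translates of each other. These are parallelepipeds with edge vectors $2\ell_e$ and $2\tilde\ell_e$. So the travel times agree. We identify the edges accordingly and obtain $\Lambda_{1i}^0(z)=\tilde\Lambda_{1i}^0(z)$.

For a set $F$ of edges, let $V(F)$ be the set of vertices reachable from $v_1$ along $F$ without entering $v_0$. Let $E(F)$ be the set of edges with an end in $V(F)$. Then $f\in E(F)$ exactly when $\Lambda^0_{11}$ depends on $z_f$ after the edges outside $F\cup\{f\}$ are cut. Thus $E(F)$ is the same for both graphs.

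Add the edges of a shortest route to a junction $v$ one at a time. Each addition enlarges $E(F)$, so it adds exactly one junction to $\tilde V(F)$. At the last step, the new members of $E(F)$ are all the edges at $v$ except the one just added. Hence all edges at $v$ meet one junction $\tilde v$. By symmetry, all edges at $\tilde v$ meet one junction of $\Gamma$, which must be $v$. Thus the edge sets of the junctions correspond. The edges at $v_1$ form $E(\emptyset)$, and all remaining ends belong to $v_0$. This gives the isomorphism.

Cutting all edges with arbitrary signs shows that the weights agree at $v_1$. Scaling all weights at a junction does not change $\Lambda^0$. Proceed by induction on the length of a shortest route to a junction $v$, and scale at $v$ so that the weights of its last edge agree. With the other edges cut, $\Lambda_{11}^0$ is the same injective function of the load $Z$ in both networks. Varying the signs shows that all weights at $v$ agree. Finally, cut all edges off a route to $v_0$ with last edge $e$. Then $\Lambda_{10}^0$ is $\gamma_{v_0,e}$ times a nonzero function of weights already matched. ∎

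We next describe some changes of the matrices that cannot affect $\mathbf G$. Choose nonzero *scalings* $d_v$, equal to one at the terminals, and *shifts* $\mu_{v,e}$ with $\sum_e\mu_{v,e}=0$ for every $v\neq v_0$. Write $d,\mu$ and $d',\mu'$ for their values at the two ends of $e$. The *gauge transformation*
$$M_e\mapsto\begin{bmatrix}1/d'&0\\\mu'/d'&d'\end{bmatrix}M_e\begin{bmatrix}d&0\\\mu/d&1/d\end{bmatrix}$$
replaces $K_e$ by $\operatorname{diag}(d,d')K_e\operatorname{diag}(d,d')+\operatorname{diag}(\mu,\mu')$. These transformations form a group of dimension $2N-1$ acting on $SL_2(\mathbb C)^N$. They preserve $\Lambda_{10}$, $\Lambda_{11}$ and the $N+1$ functions
$$I_e=S_e^2\prod_{\text{junctions }v\in e}K_{vv},\qquad I_*=K_{v_1v_1}. \tag{3.1}$$

A *variation* is a family $\varphi=(\delta M_e)$ of matrices, rational in $z$, with $\operatorname{tr}((M_e^0)^{-1}\delta M_e)=0$. For a rational function $J$ of the matrices, $\delta J$ denotes its derivative at $M^0(z)$ in the direction $\varphi$. We call $\varphi$:

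- *invisible* if $\delta\Lambda_{10}=\delta\Lambda_{11}=0$;
- *bounded* if each $\delta M_e$ is a Laurent polynomial with all degrees in $[-\ell_e-\varepsilon,\ell_e+\varepsilon]$.

Differentiating the group action, with $d=1+\nu$, gives the *gauge variations*
$$\begin{aligned}\delta S&=-(\nu+\nu')S,&\delta C&=(\nu-\nu')C+\mu S,\\ \delta C'&=(\nu'-\nu)C'+\mu'S,&\delta P&=(\nu+\nu')P+\mu C'+\mu'C.\end{aligned} \tag{3.2}$$
Let $\tau(z)$ be the linear map taking the parameters $(\nu,\mu)$ to this variation at $M^0(z)$.

**Lemma 3.3.** *If at most two of the $S_e^0(z)$ vanish, then $\tau(z)$ is injective.*

*Proof.* Suppose that (3.2) vanishes. On each edge $\nu=\pm\nu'$, so all $\nu_v=0$ by connectedness. The shifts then vanish on the edges with $S\neq0$. On the other edges, $\mu=0$ if and only if $\mu'=0$. Those edges form a forest, since the graph is simple. A nontrivial tree has a leaf other than $v_0$, where the zero-sum condition forces the shift to vanish. Remove that edge and repeat. ∎

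The following algebraic result is proved in Appendix A.

**Proposition 3.4.** *Let (A1) and (A2) hold and let $\varepsilon$ be sufficiently small. Then every bounded invisible variation is a gauge variation whose parameters are thin Laurent polynomials.*

Two lemmas connect this result with the nonlinear problem. In both, $f$ is a vector of entire functions, not all zero, with
$$|f_k(s)|\le \mathrm{const}\cdot e^{\sigma_k|\operatorname{Re}s|}. \tag{3.3}$$

**Lemma 3.5.** *There are $R_m\to\infty$ and $c_m>0$ such that $f(s+iR_m)/c_m$ converges locally uniformly to a nonzero vector satisfying (3.3).*

*Proof.* Normalize the constant in (3.3) to one and put $b(t)=\log\max_k|f_k(it)|\le0$. The logarithmic integral $\int b(t)(1+t^2)^{-1}dt$ is finite. Hence there are $X_m\to\infty$ such that $h_m=1-b(X_m)$ satisfies $h_m\log X_m/X_m\to0$. Put $\eta_m=2h_m/X_m$, and let $R_m$ maximize $b(t)-\eta_m|t-X_m|$. Then $|R_m-X_m|\le X_m/2$ and $b(R_m)\ge-h_m$, so
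$$b(R_m+t)-b(R_m)\le\min(\eta_m|t|,h_m).$$
The Poisson integral of the right side is $O(\eta_m\log X_m)$ on bounded subsets of either half-plane. With $c_m=e^{b(R_m)}$, the Poisson inequality gives $|f_k(s+iR_m)|/c_m\le e^{\sigma_k|\operatorname{Re}s|+o(1)}$ locally uniformly. Apply Montel's theorem. The limit has maximum norm one at $s=0$. ∎

**Lemma 3.6.** *Let $N\ge2$, let (A1) hold and let $R(z)$ be a Laurent polynomial matrix. Suppose that $R(z(s))f(s)=0$, where $z_e(s)=\zeta_ee^{s\ell_e}$ with $\zeta_e\neq0$. Then, for every $\varepsilon>0$, there is a nonzero Laurent polynomial vector $p$ such that $Rp=0$ and all degrees in $p_k$ lie in $[-\sigma_k-\varepsilon,\sigma_k+\varepsilon]$.*

*Proof.* Rescale the variables so that $\zeta_e=1$. Multiply $f$ by the Laplace transform of a smooth bump supported in $(-\varepsilon/2,\varepsilon/2)$. By the Paley–Wiener theorem, the product is $\int H(t)e^{st}dt$, where $H\neq0$ is smooth and $H_k$ is supported in $|t|\le\sigma_k+\varepsilon/2$. For $|t|<\varepsilon/2$, the formal series
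$$p^t=\sum_nH(t+\ell\cdot n)z^n$$
satisfies $Rp^t=0$ and the required degree bounds.

Let $B_m$ consist of the $n$ with $|\ell\cdot n|\le\max_k\sigma_k+\varepsilon$ and $|n_1|,\dots,|n_{N-1}|\le m$. Choose a nonzero $H_k$ and put $t_0=\min\operatorname{supp}H_k$. By Weyl's equidistribution theorem, for large $m$ at least $cm^{N-1}$ points of $B_m$ satisfy $|\ell\cdot n-t_0|<\varepsilon/2$, where $c>0$. The corresponding functions $t\mapsto H_k(t+\ell\cdot n)$ are linearly independent on $|t|<\varepsilon/2$, because their supports begin at different points. So the restrictions of the $p^t$ to $B_m$ span a space of dimension at least $cm^{N-1}$.

Fix $r$ larger than the diameter of the set of exponents of $R$. The layer $B_{m+r}\setminus B_m$ has $O(m^{N-2})$ points. For large $m$, some linear combination of the $p^t$ therefore vanishes on the layer but not on $B_m$. No coefficient of $Rp$ involves points on both sides of the layer. Truncating the combination to $B_m$ gives $p$. ∎

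The next result holds for arbitrary profiles and does not use (A3).

**Proposition 3.7.** *Let $M(s)$ and $\tilde M(s)$ be entire families in $SL_2(\mathbb C)^N$ satisfying (2.5) with the same $M^0$, and let (A1) and (A2) hold. If they give the same $\Lambda_{10}$ and $\Lambda_{11}$, then they give the same functions (3.1).*

*Proof.* For $N=1$, we have $I_e=\Lambda_{10}^{-2}$ and $I_*=\Lambda_{11}$. Let $N\ge2$, and suppose that the conclusion fails.

*Step 1: further invariants.* Fix an edge $e$. By the path condition, there is a forest avoiding $e$ that joins each junction to exactly one terminal. Mark one edge end at every vertex other than $v_0$, choosing the ends of $e$ where possible. There is a unique gauge transformation $g_e(M)$ that

- makes $S_f=1$ on the forest,
- makes the diagonal entry of $K_f$ zero at every unmarked end of every $f\neq e$, and
- has zero shift on $e$ at $v_0$, if $e$ starts there.

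Its parameters, and those of its inverse, are polynomials in the entries of $M$ and in $1/S_f$ for $f\neq e$. By uniqueness, the entries of $\pi_e(M)=g_e(M)M$ are gauge invariant. The one exception is the first column of the matrix for $e$ when $e$ starts at $v_0$, and we omit that column.

Let $J=(J_k)$ list these entries for all $e$, the functions (3.1), and $\Lambda_{10},\Lambda_{11}$. Write $J_k=A_k/B_k$ with polynomials $A_k,B_k$ and $B_k(M^0)\not\equiv0$. For (3.1), use the common denominator $\prod_{e\ni v}S_e$ for each $K_{vv}$.

*Step 2: a polynomial solution.* The entire functions
$$f_k=A_k(M)B_k(\tilde M)-A_k(\tilde M)B_k(M)$$
are not all zero and satisfy (3.3). For the functions (3.1), $A_k$ and $B_k$ are homogeneous in each $M_e$. Their extreme terms at $M^0$ do not cancel, since $\sum_e\gamma_{v,e}^2>0$. For these components we may therefore take
$$\sigma_k=\deg^+(A_kB_k)(M^0)=-\deg^-(A_kB_k)(M^0). \tag{3.4}$$

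Apply Lemma 3.5, call the limit $f^\infty$, and pass to a subsequence along which $e^{iR_m\ell_e}\to\zeta_e$. Both $M(s+iR_m)$ and $\tilde M(s+iR_m)$ converge to $M^0(z(s))$.

For $s$ outside a discrete set, $J$ is holomorphic and has constant rank $N+1$ near that point. Indeed, gauge invariance and Lemma 3.3 bound its rank by $3N-(2N-1)$. The functions (3.1) have independent differentials, as one sees by using the $S_e$ and the diagonal entries of the $K_e$ as coordinates. The local image of $J$ is thus a submanifold, and limits of rescaled secants are tangent to it. Hence $f^\infty(s)$ lies in the range of $\varphi\mapsto(B_k(M^0)^2\delta J_k)_k$ at $z(s)$.

Describe the range of this map over $\mathbb C(z)$ by linear equations with Laurent polynomial coefficients. Add the equations stating that the two components for $\Lambda$ vanish. All these equations hold for $f^\infty$. Lemma 3.6 now gives a rational invisible variation $\varphi$ such that
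$$B_k(M^0)^2\delta J_k=p_k$$
for a nonzero Laurent polynomial vector $p$. By (3.4), all $\delta I_e/I_e^0$ and $\delta I_*/I_*^0$ are thin. Adding gauge variations to $\varphi$ changes none of these properties.

*Step 3: removing the poles.* The variation $\varphi_e=g_e(M^0)^{-1}\delta\pi_e$ differs from $\varphi$ by a gauge variation. Its poles lie on the sets $S_f^0=0$ with $f\neq e$. If a column was omitted in Step 1, we arrange this by replacing that column with $(CW,PW)^\top$, where $W=P\delta S-C\delta C'$. This satisfies the trace condition and differs from the old column by a shift at $v_0$.

Replace $\varphi$ by one of the $\varphi_e$, and write $\varphi_e=\varphi+\tau q_e$. By Lemma 3.3 and the Nullstellensatz, for each pair $e,f$ the matrix $\tau$ has a left inverse $\lambda$ whose denominators involve only the $S_k^0$ with $k\neq e,f$. Therefore
$$q_e-q_f=\lambda\varphi_e-\lambda\varphi_f, \tag{3.5}$$
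where the first term has no pole on $S_e^0=0$ and the second has none on $S_f^0=0$.

Take partial fractions at $z_e=\pm1$ in each variable. This decomposes every $q\in\mathbb C[z^{\pm1},1/\prod S_e^0]$ uniquely as $\sum_Fq^F$, where $q^F$ is a sum of products of principal parts in the variables in $F$ and Laurent polynomials in the others. By (3.5), $q_e^F=q_f^F$ whenever $e,f\in F$. Let $q$ be the sum of these common components over all nonempty $F$. Then $\varphi+\tau q=\varphi_e+\tau(q-q_e)$ has no pole on $S_e^0=0$, for any $e$. So we may assume that $\varphi$ is a Laurent polynomial.

*Step 4: lowering the degrees.* Suppose that $\max_e(\deg^+\delta M_e-\ell_e)=\ell\cdot n>\varepsilon$. Expand in decreasing degrees. Let $r_e$ be the coefficient of $z^n$ in $\delta S_e/S_e^0$, and let $b_{v,e}$ be its coefficient in the diagonal entry of $\delta K_e$ at $v$. Put
$$\nu_v=\frac{\sum_eb_{v,e}}{2\sum_e\gamma_{v,e}^2}\ \text{ at junctions},\qquad \nu_{v_0}=\nu_{v_1}=0,\qquad \mu_{v,e}=b_{v,e}-2\nu_v\gamma_{v,e}^2 .$$
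The thinness obtained in Step 2 gives $r_e=-\nu_v-\nu_{v'}$ for $e=vv'$, and $\sum_eb_{v_1,e}=0$. Thus $(\nu,\mu)$ are gauge parameters. Subtracting $z^n\tau(\nu,\mu)$ removes the terms of degree $\ell\cdot n+\ell_e$ from $\delta S_e$, $\delta C_e$ and $\delta C'_e$. By the trace condition, it also removes them from $\delta P_e$.

The new terms have degree $\ell\cdot n-\ell_e$. They respect the lower bound, and the drop of $2\ell_e$ ensures that the procedure terminates. Treat the lowest degrees in the same way.

We obtain a bounded invisible variation with $\delta J\neq0$. For small $\varepsilon$, this contradicts Proposition 3.4. ∎

We can now prove the main result.

**Theorem 3.8.** *Let $\Sigma$ and $\tilde\Sigma$ be networks as in Section 2 with the same transfer function, and let $\Sigma$ satisfy Assumption 3.1. Suppose that either*

*(a) $\tilde\Sigma$ satisfies (A1) and (A2), or*

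*(b) $\tilde\Sigma$ has the same graph, terminals, travel times and end values as $\Sigma$.*

*Then, after relabeling the junctions and edges and matching orientations, $\tilde\Gamma=\Gamma$, $\tilde\ell_e=\ell_e$ and $\tilde a_e=a_e$ for every $e$.*

*Proof.* In case (a), use Proposition 3.2 and apply the constant scalings $d_v$ to $\tilde M$. In case (b), put $d_v=1$. Now $\tilde M^0=M^0$. Put $r_v=K_{vv}/\tilde K_{vv}$ at junctions and $r_v=1$ at terminals. Proposition 3.7 gives
$$(\tilde S_e/S_e)^2=r_vr_{v'}\quad(e=vv'),\qquad K_{v_1v_1}=\tilde K_{v_1v_1}. \tag{3.6}$$

We show that $r_v$ has no zeros or poles. At $s=0$, both $K_{vv}$ and $\tilde K_{vv}$ have simple poles. Fix $s\neq0$. The order of $r_v$ at $s$ lies between $-2$ and $2$. It is even, by (3.6) and connectedness. Write it as $2n_v$, so that
$$\operatorname{ord}\tilde S_e-\operatorname{ord}S_e=n_v+n_{v'}.$$

If $n_v=1$, then $K_{vv}(s)=0$, so no $S_e$ vanishes at $s$ by (A3). No diagonal entry of $K$ has a pole there, and hence all $n_{v'}\ge0$. Choose an edge $e=vv'$ with $v'\neq v_0$. Then $\tilde S_e(s)=0$ and $n_{v'}=0$. Thus $\tilde K_{v'v'}$ has a pole while $K_{v'v'}$ does not. This contradicts $n_{v'}=0$ if $v'$ is a junction, and (3.6) if $v'=v_1$.

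So all $n_v\le0$. If $n_v=-1$, then every $S_e$ with $e$ at $v$ vanishes at $s$, contrary to (A3).

Thus $r_v$ is a zero-free entire function of order at most one. It tends to one as $s\to\pm\infty$, so $r_v=1$. By (3.6) and (2.5), $S_e=\tilde S_e$. Therefore $K$ and $\tilde K$ agree in all rows except possibly that of $v_0$.

Before scaling, the residues of $K$ and $\tilde K$ at zero are graph Laplacians with conductances $(\int1/a_e)^{-1}$ and $(\int1/\tilde a_e)^{-1}$. The first annihilates constants, so $(d_v)$ is harmonic for the second at all junctions. The maximum principle gives $d_v=1$.

Fix $e$. Its end $\ell_e$ is a vertex $v\neq v_0$. By (A3), comparing residues of $K_{vv}=\tilde K_{vv}$ gives $C_e'=\tilde C_e'$ at every nonzero root of $S_e$. Both equal one at zero. Hence $(C'_e-\tilde C'_e)/S_e$ is entire. By (2.5), it tends to zero on the circles $|s|=(k+\frac12)\pi/\ell_e$, so it vanishes.

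Finally, put $q=(\sqrt{a_e})''/\sqrt{a_e}$, and let $\psi\neq0$ solve $\psi''=(q+s^2)\psi$ with $\psi(0)=0$. Then
$$sC'_e/S_e=a_e(\ell_e)\,m(s)-a_e'(\ell_e)/2,\qquad m(s)=\psi'(\ell_e)/\psi(\ell_e).$$
Since $m(s)=s+o(1)$ as $s\to+\infty$, the left side determines $a_e(\ell_e)$, $a_e'(\ell_e)$ and $m$. The Borg–Marchenko theorem states that the Weyl function $m$ determines $q$; see [8]. These data determine $\sqrt{a_e}$. ∎

The theorem also justifies a reconstruction step of the kind used in [5], with no finite parametrization of the profiles. The function $s\Lambda$ is analytic at zero, and its diagonal entries are positive there. So $\mathbf G$ has Taylor coefficients $g_k(a)$ at zero, which depend continuously on $a=(a_e)$.

**Corollary 3.9.** *Let $\Sigma$, with profiles $a$, satisfy Assumption 3.1. Let $\mathcal C$ be a $C^2$-compact set of positive profiles containing $a$, all with the same graph, travel times and end values. Suppose that the estimates $\bar g_{k,n}$ converge to $g_k(a)$ as $n\to\infty$ for each $k$. Then any minimizers $\bar a_n\in\mathcal C$ of*
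$$\sum_{k=0}^n2^{-k}\min\{1,|g_k(\bar a)-\bar g_{k,n}|\}$$
*converge to $a$ in $C^2$.*

*Proof.* The cost at $a$ tends to zero. Every limit point of $\bar a_n$ therefore has the Taylor coefficients of $\mathbf G$, and equals $a$ by Theorem 3.8(b). ∎

## 4. Verification of Assumption 3.1

**Proposition 4.1.** *Fix a graph as in Section 2. Conditions (A1) and (A2) hold for Lebesgue-almost every choice of travel times and end values. For any fixed travel times and end values, (A3) holds on a dense $G_\delta$ subset of the positive $C^2$ profiles.*

*Proof.* The first two conditions exclude countably many proper algebraic sets.

For (A3), let $\omega$ be the $k$th natural frequency of $e$ with fixed ends, and let $\phi$ be its mode. We require $S_f(i\omega)\neq0$ for $f\neq e$, and $K_{vv}(i\omega)\neq0$ for the junctions not on $e$. At the ends of $e$, the function $K_{vv}$ has a pole. These requirements define an open set of profiles.

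The functions being tested do not involve $a_e$ and have discrete zeros. On the other hand,
$$\delta(\omega^2)=\frac{\int\delta a_e\,(\phi'^2-\omega^2\phi^2)}{\int a_e\phi^2},$$
and $\phi'^2-\omega^2\phi^2>0$ near the ends. So $\omega$ can be moved by arbitrarily small perturbations that preserve the end values. The open set is therefore dense. Apply Baire's theorem over all $e$ and $k$. ∎

## 5. Examples

**Example 5.1.** The smallest network with a cycle covered by Theorem 3.8 is the Wheatstone bridge. It has two junctions, joined to each other and to both terminals. Generically, one transfer function determines its five impedance profiles. The theorem also applies to every 3-connected simple graph, planar or not, with any two vertices as terminals. For the complete graph on $n$ vertices, it generically determines $n(n-1)/2$ functions from one input and one output.

**Example 5.2.** Dead ends cannot be allowed in general. Attach two smooth strings with free far ends at the same junction. They affect $\mathbf G$ only through the sum of their admittances, each of the form $\sum_k2c_ks/(s^2+\omega_k^2)$ with $c_k,\omega_k>0$. Exchange one term of the first series with one term of the second, choosing frequencies that the strings do not share. By Gelfand–Levitan theory [8], these finite changes of spectral data again describe smooth strings of the original lengths. The profiles change, but $\mathbf G$ does not. This is the familiar ambiguity for star graphs; compare [12].

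**Example 5.3.** Take a Wheatstone bridge with impedances $a_e$, and fix $0<\vartheta<1$. Join two copies at their terminals, giving them impedances $\vartheta a_e$ and $(1-\vartheta)a_e$. The result satisfies the graph conditions of Section 2 and has the same $\Lambda$ as the original bridge. Thus some restriction on $\tilde\Sigma$ is necessary in Theorem 3.8.

## 6. Conclusions

We have shown that one transfer function determines a generic network in the class of Section 2, however many strings and cycles it contains. The result concerns uniqueness. It gives no stability estimate, and Corollary 3.9 requires convergent coefficient estimates and a global minimization. The networks need not be exponentially stable, so the update law of [5] does not apply to them directly.

The proof also uses (A2) in an essential way. It remains open whether the theorem holds when all end impedances are equal, as with standard Kirchhoff conditions.

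## Appendix A. Proof of Proposition 3.4

We omit the superscript $0$. Reversing an edge exchanges $C$ and $C'$, so orientations can be chosen freely. We prove the statement for every subgraph containing the terminals in which each edge and vertex lies on a simple path between them. All $N$ variables are retained.

Such a subgraph may have junctions of degree two. If $M_1,M_2$ belong to consecutive edges at such a junction, every traceless matrix $X$ gives an invisible variation
$$\delta M_1=XM_1,\qquad\delta M_2=-M_2X.$$
Lower triangular $X$ give the variations (3.2). We also count as a gauge variation the *series variation*, given by $X=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. It changes the displacement at that junction by $j$ and leaves the other vertex displacements unchanged. The original graph has no series variations. A *thin combination* means a linear combination with thin Laurent polynomial coefficients.

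**Step 1: paths.** Consider a path of total length $L$ whose inner vertices have degree two. Let $M=M_k\cdots M_1$ have entries $C,S,P,C'$. The top coefficients of each $M_i$, and of their products, have rank one and positive entries. Also $M(1/z)=\Omega M(z)\Omega$, where $\Omega=\operatorname{diag}(1,-1)$. Hence $\deg^\pm S=\pm L$.

*Claim. If a bounded variation of the path has $\delta S=0$, and $S$ divides $\delta C$ or $\delta C'$, then it is a thin combination of the two end shifts and the gauge variations at the inner vertices.*

We have $C'\delta C+C\delta C'=S\delta P$ and $CC'\equiv1$ modulo $S$. Therefore
$$\delta C=\mu S,\qquad\delta C'=\mu'S,\qquad\delta P=\mu C'+\mu'C,$$
and the degree bounds make $\mu,\mu'$ thin. Subtract these end shifts, so that $\delta M=0$.

Put $M_+=M_k\cdots M_2$ and $X=\delta M_1M_1^{-1}$. Then $XM_1=\delta M_1$ and $M_+X=-\delta M_+$. If $\deg^+X>\varepsilon$, the top coefficient of $X$ annihilates a positive column and is annihilated by a positive row. It is then a nonzero multiple of $(b_1,-b_2)^\top(b_3,-b_4)$ with all $b_i>0$. This contradicts $\operatorname{tr}X=0$. Similarly, $\deg^-X\ge-\varepsilon$. Subtract the gauge variation given by $X$ and repeat on the shorter path. This proves the claim.

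If the graph is itself a path, invisibility means $\delta S=\delta C'=0$. Then $\mu'=0$, and the shift at $v_0$ is a gauge variation. This starts the induction.

**Step 2: adding a path.** Let $\Gamma'$ be a subgraph for which the statement is proved. Any two distinct vertices $x,x'$ of $\Gamma'$ are joined to the terminals by two disjoint paths in $\Gamma'$, possibly of length zero. This follows from Menger's theorem [6], since after deleting any one vertex, every remaining vertex is still connected to a terminal.

An edge outside $\Gamma'$ lies on a simple path between the terminals. It therefore lies on an *ear*, that is, a path meeting $\Gamma'$ only in its distinct ends $x,x'$. The two disjoint paths show that adding the ear preserves the path condition. It suffices to prove the statement for the enlarged graph.

Let $\psi_0,\psi_1$ solve the junction equations of $\Gamma'$ with terminal values $(1,0)$ and $(0,1)$. We claim that a solution of these equations is determined by its values at $x,x'$, over the field of rational functions. Moreover, the determinant of this square linear system remains nonzero when edges off the two disjoint paths are cut.

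The determinant is a polynomial in the weights, so by (A2) it suffices to find one specialization at which it is nonzero. At every vertex of the two paths, set the weights of all edges off the paths to zero. The equations along each path become triangular with nonzero diagonal. The other vertices form a separate principal block, which becomes diagonal and invertible when its edges are cut. This proves the claim. In particular,
$$U=\begin{bmatrix}\psi_0(x)&\psi_1(x)\\\psi_0(x')&\psi_1(x')\end{bmatrix}$$
is invertible.

Suppose that $x$ is a junction of degree two in $\Gamma'$. Let $e_x$ be its edge off the two paths, and let $j_x$ be the component of $K_{e_x}\psi$ at $x$. Define $e_{x'}$ and $j_{x'}$ likewise. For all solutions $\psi$,
$$j_x=b_{11}\psi(x)+b_{12}\psi(x'),\qquad j_{x'}=b_{21}\psi(x)+b_{22}\psi(x'), \tag{A.1}$$
where the $b_{ik}$ are rational in the variables of $\Gamma'$. If an end is not such a junction, its terms are omitted below.

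**Step 3: weakening the ear.** Let $t$ be the weight of the ear at $x'$, and divide all weights of the ear by $t$. Denote the rescaled weight at $x$ by $\lambda$. Let $\Bbbk$ be the field generated over $\mathbb Q$ by the other rescaled weights and the weights of $\Gamma'$. By (A2), $t$ and $\lambda$ are algebraically independent over $\Bbbk$.

The rescaling conjugates the matrices of the ear by a constant diagonal matrix, and we conjugate their variations in the same way. From now on, $C,S,P,C'$ are the entries of the product matrix of the rescaled ear. Let $K_{\rm ear}$ be given by (2.3). Expanding the Schur complement gives
$$\Lambda=\Lambda^{\Gamma'}+t^2U^\top K_{\rm ear}U+O(t^4). \tag{A.2}$$
This expansion holds for arbitrary edge matrices, so it can be differentiated along a variation.

The enlarged graph has gauge variations $\tau_i(t)$, polynomial in $t$, whose values at $t=0$ are:

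- those of $\Gamma'$ other than the series variations at $x,x'$, with scalings at $x,x'$ also acting on the ear;
- those at the inner vertices of the ear;
- the two end shifts of the ear.

For the last item, a shift on the rescaled ear is compensated, where necessary, by a shift of order $t^2$ in $\Gamma'$.

Let $\varphi$ be bounded and invisible. The equations are linear over $\Bbbk(\lambda,t)$, so it suffices to consider coefficients in that field, treating $t$ as an indeterminate. Choose a maximal subfamily of the $\tau_i(0)$ that is independent over the constants. Choose coefficient positions on which its coefficient matrix is invertible.

If $\varepsilon<\min_e\ell_e$, then for different thin monomials $z^n$ the families $z^n\tau_i(t)$ occupy disjoint coefficient positions. We can therefore subtract a thin combination of the $\tau_i(t)$ so that $\varphi$ vanishes at all thin translates of the chosen positions. It remains to show that this $\varphi$ is zero.

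Otherwise, multiply it by a scalar so that $\varphi=\varphi_0+t\varphi_1+\cdots$ is polynomial in $t$ with $\varphi_0\neq0$. By our normalization, $\varphi_0$ is not a thin combination of the $\tau_i(0)$. We will contradict this.

**Step 4: the poles of the ear.** The terms of order zero in (A.2) show that $\varphi_0$ is invisible on $\Gamma'$. The terms of order two give
$$\delta_{\varphi_0}(U^\top K_{\rm ear}U)_{1i}=-\delta_{\varphi_2}\Lambda^{\Gamma'}_{1i},\qquad i=0,1.$$
The denominators on the right involve only the variables of $\Gamma'$. Hence
$$\delta_{\varphi_0}(U^\top K_{\rm ear}U)_{1i}\in\mathcal O, \tag{A.3}$$
where $\mathcal O$ is the ring of rational functions with no pole along any component of $S=0$. The same argument gives (A.3) for each $\tau_i(0)$.

By the induction hypothesis, we may subtract a thin combination of the $\tau_i(0)$ from $\varphi_0$ so that only the series variations at $x,x'$ remain on $\Gamma'$. Write $\delta$ for the resulting variation. It satisfies (A.3), and
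$$\delta\psi(x)=\kappa j_x,\qquad\delta\psi(x')=\kappa'j_{x'}$$
for thin Laurent polynomials $\kappa,\kappa'$.

Both $\lambda S$ and $C/\lambda$ have coefficients in $\Bbbk$. Thus every component of $S=0$ contains a point at which $C$ takes a value $c$ transcendental over $\Bbbk$. It follows that $C$ and
$$T_i=\psi_i(x)-\psi_i(x')/C,\qquad i=0,1,$$
are units of $\mathcal O$. Since $C'=(1+SP)/C$,
$$(U^\top K_{\rm ear}U)_{1i}=\frac{CT_1T_i}{S}+\frac PC\psi_1(x')\psi_i(x').$$
Consequently, (A.3) gives
$$\frac{\delta C}C+\frac{\delta T_1}{T_1}+\frac{\delta T_i}{T_i}-\frac{\delta S}S\in S\mathcal O,\qquad i=0,1.$$
So $h=\delta S/S$ is a Laurent polynomial, and it is thin. Working modulo $S\mathcal O$, we have $\delta T_i\equiv\eta T_i$ with the same $\eta$ for both $i$, and $h\equiv\delta C/C+2\eta$.

Substitute (A.1). Since $U$ is invertible, we may compare the coefficients of $\psi_i(x)$ and $\psi_i(x')$. This yields
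$$\eta\equiv\kappa b_{11}-\kappa'b_{21}/C,\qquad \delta C/C\equiv-\eta+\kappa'b_{22}-\kappa Cb_{12}, \tag{A.4}$$
and hence
$$h\equiv\kappa(b_{11}-Cb_{12})+\kappa'(b_{22}-b_{21}/C). \tag{A.5}$$

**Step 5: (A.5) has only the zero thin solution.** Clearing denominators shows that $S$ divides $hQ_0+\kappa Q_1+\kappa'Q_2$, where the Laurent polynomials $Q_i$ do not depend on $\varphi$ or $\varepsilon$.

Choose an open interval of length $2L$ whose endpoints are not degrees of monomials. Division using the top and bottom terms of $S$ reduces each $Q_i$, in finitely many steps, to a remainder $R_i$ with all degrees in this interval. For small $\varepsilon$, the same is true of $hR_0+\kappa R_1+\kappa'R_2$. A nonzero multiple of $S$ has degrees spanning at least $2L$, so this sum is zero.

Decrease $\varepsilon$ so that distinct monomials occurring in the $R_i$ have degrees more than $2\varepsilon$ apart. The coefficients of each fixed monomial in $(h,\kappa,\kappa')$ then satisfy the same relation. It is therefore enough to exclude nonzero *constant* solutions of (A.5).

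Fix the variables of the ear at a zero of $S$ where $C=c$ is transcendental over $\Bbbk$. There are two cases.

If $e_x\neq e_{x'}$, or if at most one of these edges is present, cut them with independent signs. Step 2 shows that this is permissible in (A.1). It gives $b_{12}=b_{21}=0$ and
$$h=\pm\gamma_{x,e_x}^2\kappa\pm\gamma_{x',e_{x'}}^2\kappa'$$
for all choices of signs. Hence $h=\kappa=\kappa'=0$.

If $e_x=e_{x'}$, let this edge have weights $\alpha,\beta$ and variable $e^\theta$. Then (A.5) reads
$$h=(\alpha^2\kappa+\beta^2\kappa')\coth\theta+\frac{\alpha\beta(c\kappa+\kappa'/c)}{\sinh\theta}.$$
Since $c^2\neq\alpha^2/\beta^2$, we again have $h=\kappa=\kappa'=0$.

Thus the remaining variation vanishes on $\Gamma'$ and has $\delta S=0$. By (A.4), $S$ divides $\delta C$. Step 1 now shows that $\varphi_0$ is a thin combination of the $\tau_i(0)$, which is the required contradiction. There are finitely many ears, so one threshold for $\varepsilon$ serves throughout. ∎
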